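# The Worst-Case Complexity of Extrapolation-based Direct Search in Fixed Dimension, up to Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, the worst-case expected cost of the stochastic direct search with extrapolation (DSE) of Palmieri, Rinaldi and Shashaani for reaching an $(r,\varepsilon)$-Goldstein stationary point of a Lipschitz function. The dimension $n\ge2$, the forcing exponent $p\in(1,2]$ and the extrapolation cap are fixed. Under their accuracy requirement on the estimates, with their budget of order $\varepsilon^{1-n}$ polling directions, and for $r$ equal to any fixed positive power of $\varepsilon$, the worst-case expected number of iterations is
$$\widetilde\Theta\Big(\max\big\{\varepsilon^{-p/(p-1)},\ \min\{r^{-p},\,r^{-1}\varepsilon^{-3}\}\big\}\Big).$$
The number of tested points is larger by a factor of order $\varepsilon^{1-n}$. The known bounds are therefore sharp up to logarithms for $r\ge\varepsilon^{3/(p-1)}$. For smaller radii they improve by a polynomial factor, and the rate no longer depends on $p$. The lower bound uses exact function values. The upper bound rests on the Fourier decay of the uniform measure on the sphere.

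## 1 Introduction

Consider the problem
$$\min_{x\in\mathbb R^n}f(x),$$
where $f$ is Lipschitz, possibly nonsmooth and nonconvex, and accessible only through random estimates of its values. Palmieri, Rinaldi and Shashaani [14] proposed for it a method, DSE, that polls $\bar m$ random directions and extrapolates along the first one giving a decrease of order $\Delta^p$, where $\Delta$ is the stepsize. For $\bar m$ of order $\varepsilon^{1-n}$, they proved that an $(r,\varepsilon)$-Goldstein stationary point is reached after
$$O\big(\max\{r^{-p},\varepsilon^{-p/(p-1)}\}\big)\tag{1}$$
iterations in expectation, each testing $O(\varepsilon^{1-n})$ points. We ask how far these bounds can be improved.

The term $r^{-p}$ is the delicate one. It credits a step of length $r$ with a decrease of only $r^p$. At a nonstationary point, however, a decrease of $\varepsilon r$ is available, and this is much larger for small $r$. The question is whether an objective can make a random search repeatedly collect so little.

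### 1.1 Related Work

On the direct-search side, random polling was analyzed for smooth objectives in [9], and Dzahini [7] obtained the rate $\varepsilon^{-p/(p-1)}$ with stochastic estimates. Huang and Zhang [11] showed that convergence can fail when too few directions are polled. For Lipschitz objectives, asymptotic guarantees appear in [6, 15]. The closest work is [14], which derives (1) through the stopping-time framework of [1]. We know of no earlier improvement of (1) for this method, and of no matching lower bound.

On the oracle-complexity side, the rate $r^{-1}\varepsilon^{-3}$ is familiar from first-order methods [17] and from randomized smoothing [13]. Kornowski [12] proved it optimal for zero-respecting first-order methods, in a dimension that grows like $r^{-1}\varepsilon^{-3}$. Ding and Yuan [5] gave a deterministic method using $O((r\varepsilon)^{-1}(1+4/\varepsilon)^n)$ exact values. These results do not determine the cost of DSE in fixed dimension. Like the examples in [3], our lower bound concerns a specific algorithm.

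Two ideas come from harmonic analysis. Splitting a spherical average into a smoothed part and an $L^2$-small remainder follows Bourgain [2]. The hard instance uses the geometry of Knapp's example (see [16]): a spherical cap of width $\phi$ has height of order $\phi^2$.

### 1.2 Contributions

Set
$$\bar r:=\min\{r,\varepsilon^{1/(p-1)}\},\qquad \mathcal K:=\min\Big\{\bar r^{-p},\ \frac{\bar m^{2/(n-1)}}{\varepsilon\bar r}\Big\}.\tag{2}$$
Bound (1) is $O(\bar r^{-p})$. Under the assumptions of Section 3, which include $\bar m\gtrsim\varepsilon^{1-n}$, we prove that $\mathcal K$ iterations suffice in expectation, up to a power of $\log\bar m$. Conversely, for small $\varepsilon$ and $\bar m\ge\log^{4n}(1/\bar r)$, we construct a noise-free instance that needs $\mathcal K$ iterations and $\bar m\mathcal K$ tested points, up to a power of $\log(1/\bar r)$. Both results hold for every fixed contraction factor, initial stepsize and extrapolation cap.

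### 1.3 Paper Structure

Section 2 recalls the algorithm, and Section 3 gives the assumptions. Sections 4 and 5 prove the upper and lower bounds. Section 6 concludes. Auxiliary proofs are in the appendix.

## 2 Algorithm: Direct Search with Extrapolation

Fix $n\ge2$, $p\in(1,2]$, $\theta>0$, $\gamma\in(0,1)$, $\Delta_0>0$ and an integer $\bar\imath\ge0$. Write $b:=1/\gamma$. Let $\mathcal A_k$ be the history before iteration $k$. Given $(X_k,\Delta_k)$, the method of [14] proceeds as follows.

1. Draw $\bar m$ independent uniform unit directions, independently of $\mathcal A_k$, and obtain an estimate $\tilde f(X_k)$. A direction $d$ *passes at level $i$* if
$$\tilde f(X_k)-\tilde f(X_k+b^i\Delta_kd)\ge\theta(b^i\Delta_k)^p.$$
2. Test the directions in order at level $0$. If none passes, the iteration is *unsuccessful*: set $H_k=-1$, $X_{k+1}=X_k$ and $\Delta_{k+1}=\gamma\Delta_k$.
3. Otherwise, let $d$ be the first direction that passes. Let $H_k\le\bar\imath$ be the largest index such that $d$ passes at levels $0,\dots,H_k$. Set
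$$X_{k+1}=X_k+b^{H_k}\Delta_kd,\qquad \Delta_{k+1}=b^{\max\{H_k,1\}}\Delta_k.$$

The Goldstein subdifferential $\partial_rf(x)$ is the convex hull of the Clarke subdifferentials at the points of the closed ball $\mathbb B_r(x)$. For $r,\varepsilon\in(0,1/2]$, define
$$U:=\{x:\operatorname{dist}(0,\partial_rf(x))>\varepsilon\},\qquad T:=\inf\{k:X_k\notin U\}.$$

## 3 Assumptions and Preliminaries

Let $\sigma_s$ be the uniform probability measure on the sphere of radius $s$ about the origin. Let $E_k$ be the largest absolute error in the estimated differences $\tilde f(X_k)-\tilde f(y)$ over the points $y$ tested at iteration $k$.

**Assumption 3.1 (Objective).** The function $f$ is $1$-Lipschitz, and $f(X_0)-\inf f\le1$.

**Assumption 3.2 (Estimates).** We have $\mathbb E[E_k\mid\mathcal A_k]\le c_{\max}\Delta_k^p$ for a fixed $c_{\max}<\eta(1-\gamma^p)$, where $\eta:=\theta/\max\{1,\gamma^{-p}-\gamma^p\}$.

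**Assumption 3.3 (Polling budget).** We have $\bar m\ge m_n\varepsilon^{1-n}$. Here $m_n$ depends only on $n$ and is chosen so that $\sigma_1(\mathbb B_{\varepsilon/2}(v))\ge2\varepsilon^{n-1}/m_n$ for all unit vectors $v$ and all $\varepsilon\le1$.

Other Lipschitz constants and initial gaps reduce to Assumption 3.1 by scaling. Assumption 3.2 follows from the hypotheses used in [14] to obtain (1); see Lemmas 3.3 and 4.1 there. We do not need the estimates to be independent.

Throughout, $c$ and $C$ are positive constants that depend only on $n,p,\theta,\gamma,\Delta_0,\bar\imath,c_{\max}$ and may change from line to line.

We use Goldstein's descent property [8]. If $x\in U$, let $v$ be the unit vector opposite to the least-norm element of $\partial_rf(x)$. Then $\langle g,v\rangle\le-\varepsilon$ for all $g\in\partial_rf(x)$, and Lebourg's mean value theorem [4] gives
$$f(y+sv)\le f(y)-\varepsilon s\qquad\text{if }s\ge0\text{ and }y,\,y+sv\in\mathbb B_r(x).\tag{3}$$

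Fix $\bar\Delta:=c\bar r$, with $c$ small enough that
$$\bar\Delta\le\min\{r/2,\Delta_0\},\qquad \max\{4\theta,40c_{\max}\}\,\bar\Delta^{p-1}\le\varepsilon.$$
Put $J_k:=\max\{0,\lceil\log_b(\bar\Delta/\Delta_k)\rceil\}$. The next two lemmas adapt the arguments of [1, 14] and are proved in the appendix.

**Lemma 3.1 (Total variation).** Under Assumptions 3.1 and 3.2,
$$\mathbb E\sum_{k\ge0}\big(|f(X_{k+1})-f(X_k)|+\theta\Delta_k^p+E_k\big)\le C.$$

**Lemma 3.2 (Stepsize dynamics).** Let Assumptions 3.1–3.3 hold. Let $T'$ be the minimum of $T$ and any fixed positive integer, and let $S$ count the successful iterations $k<T'$. Then:

- (a) $\mathbb E\sum_{k<T'}J_k\le\mathbb ET'$;
- (b) $\mathbb ET'\le(\bar\imath+3)\,\mathbb ES+C\log(1/\bar r)$;
- (c) $\mathbb ET'\le C\bar r^{-p}$.

## 4 An Improved Expected Complexity Bound

We show that the iterates cannot remain for long in a thin band of function values. Each successful step inside the band spreads out the law of the iterate, and after $O(\log\bar m)$ steps there is not enough volume to hold it.

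Let $\delta\in(0,1/6]$, to be chosen below, and set
$$W:=\bar\Delta\,(\delta/\bar m)^{2/(n-1)},\qquad h:=\delta\varepsilon W.$$
For a level $t\in\mathbb R$, define
$$A:=\{x\in U:|f(x)-t|\le h\},\qquad B:=\{x:f(x)\le t-2h\},\qquad \beta_s:=\sigma_s*\mathbf 1_B+\frac1{\bar m}.$$
Thus $1/\bar m\le\beta_s\le2$. The constants in the next two lemmas do not depend on $\delta$ or $t$.

**Lemma 4.1 (Spherical averages over a band).** Let $u\ge0$ be bounded, integrable and zero outside $A$, and let $s>0$. There is a function $R\ge0$ such that
$$\sigma_s*u\le C\delta\|u\|_\infty\,\beta_s+R\quad\text{a.e.},\qquad \|R\|_2^2\le C\,\frac{\delta^2}{\bar m^2}\Big(\frac{\bar\Delta}{s}\Big)^{n-1}\|u\|_2^2.$$

**Proof.**

*Step 1: Moving $u$ downhill.* Partition $\mathbb R^n$ into congruent cubes of diameter $r/2$. For each cube $Q$ meeting $A$, choose $x_Q\in Q\cap A$ and let $v_Q$ be the vector in (3) for $x_Q$. Since $W\le r/2$, the set $Q+[0,W]v_Q$ lies in $\mathbb B_r(x_Q)$. These sets have overlap bounded in terms of $n$.

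Fix a bounded, signed function $\psi$ supported on $[1/2,1]$ with $\int\psi q=q(0)$ for all polynomials $q$ of degree less than $n$. Put $u_Q:=u\mathbf 1_Q$ and
$$\tilde u(y):=\sum_Q\int\psi(a)\,u_Q(y-aWv_Q)\,da.$$
For fixed $y$ and $Q$, (3) shows that the set of $a$ with $y-aWv_Q\in Q\cap A$ has diameter at most $2h/(\varepsilon W)=2\delta$. If this set meets $[1/2,1]$, then $f(y)\le t+h-\varepsilon W/2\le t-2h$. Hence
$$|\tilde u|\le C\delta\|u\|_\infty\mathbf 1_B,$$
and the first claim holds with $R:=|\sigma_s*(u-\tilde u)|$.

*Step 2: The remainder.* Minkowski's inequality and bounded overlap give $\|u-\tilde u\|_2\le C\|u\|_2$. By Taylor's formula, there is a bounded function $\Psi$ with
$$\varphi(0)-\int\psi\varphi=\int_0^1\Psi\varphi^{(n)}$$
for all smooth $\varphi$. Therefore, in the sense of distributions,
$$u-\tilde u=\sum_Q(-Wv_Q\cdot\nabla)^n\int_0^1\Psi(a)\,u_Q(\cdot-aWv_Q)\,da=W^n\sum_{|\nu|=n}\partial^\nu w_\nu,\tag{4}$$
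where $\|w_\nu\|_2\le C\|u\|_2$, again by bounded overlap.

We use the classical estimate $|\widehat{\sigma_s}(\xi)|\le C(s\|\xi\|)^{-(n-1)/2}$ [16, Chapter VIII]. For $\|\xi\|\ge1/W$, it gives $|\widehat{\sigma_s}(\xi)|\le C(W/s)^{(n-1)/2}$. For $\|\xi\|\le1/W$, it gives the same bound for $(W\|\xi\|)^n|\widehat{\sigma_s}(\xi)|$.

Apply Plancherel's theorem, using the bound on $\|u-\tilde u\|_2$ in the first region and (4) in the second. This yields $\|R\|_2^2\le C(W/s)^{n-1}\|u\|_2^2$, which is the second claim. ∎

Call iteration $k$ *slow* at level $t$ if $X_k,X_{k+1}\in A$ and $\theta\Delta_k^p+E_k\le h$. Let $G\in\mathcal A_k$ be an event on which $\Delta_k$ equals a constant $\rho$. We say that $G$ has *height at most $M$ at time $k$* if the measure $\mathbb P(G\cap\{X_k\in\cdot\})$ has a density bounded by $M\beta_\rho$.

**Lemma 4.2 (Effect of a slow iteration).** Let $G$ have height at most $M$ at time $k$. Let $\kappa$ be the value of $b^{nJ_k}$ on $G$, and put $G_i:=G\cap\{k\text{ is slow},\ H_k=i\}$. At time $k+1$:

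- (a) $G_{-1}$ has height at most $M$;
- (b) for $i\ge0$, after removal of an event of probability at most $C\delta\,\mathbb P(G)$, the event $G_i$ has height at most $C\delta\kappa M$.

**Proof.**

*Step 1: Transition bounds.* In a slow iteration, every tested direction $d$ with $X_k+\rho d\in B$ passes at level $0$. Write $q:=\sigma_\rho*\mathbf 1_B(X_k)$ and $s:=b^i\rho$. On $G$, independence of the directions gives
$$\mathbb P(k\text{ slow},\,H_k=-1\mid\mathcal A_k)\le(1-q)^{\bar m}\le\frac1{\bar m\beta_\rho(X_k)}.$$
For $i\ge0$ and any Borel set $V$, summing over the index of the accepted direction gives
$$\mathbb P(k\text{ slow},\,H_k=i,\,X_{k+1}\in V\mid\mathcal A_k)\le\sum_{m=0}^{\bar m-1}(1-q)^m\,\sigma_s*\mathbf 1_{V\cap A}(X_k)\le\frac{2\,\sigma_s*\mathbf 1_{V\cap A}(X_k)}{\beta_\rho(X_k)}.\tag{5}$$

Write the density of $\mathbb P(G\cap\{X_k\in A\cap\cdot\})$ as $g\beta_\rho$, and let $\pi:=\mathbb P(G)$. Then
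$$0\le g\le M\mathbf 1_A,\qquad \int g\beta_\rho\le\pi,\qquad\|g\|_2^2\le M\bar m\pi.$$
On $G_{-1}$, the new density is at most $g/\bar m\le M\beta_{\gamma\rho}$, which proves (a). On $G_i$ with $i\ge0$, it is at most $2w\mathbf 1_A$, where $w:=\sigma_s*g$. Set $a:=\delta\kappa M/\bar m$. Since $(\bar\Delta/s)^{n-1}\le\kappa$,
$$\frac{\delta^2}{\bar m^2}\Big(\frac{\bar\Delta}{s}\Big)^{n-1}\|g\|_2^2\le a\delta\pi.\tag{6}$$

*Step 2: No extrapolation ($i=0$).* Here $s=\rho$. Let $V:=\{y\in A:w(y)>a\}$ and $I:=\int_Vw<\infty$, so that $|V|\le I/a$. Apply Lemma 4.1 to $\mathbf 1_V$. By symmetry of $\sigma_\rho$, Cauchy–Schwarz and (6),
$$I=\int g\,(\sigma_\rho*\mathbf 1_V)\le C\delta\int g\beta_\rho+\|g\|_2\|R\|_2\le C\delta\pi+C\sqrt{\delta\pi I}.$$
Thus $I\le C\delta\pi$. Remove the event $G_0\cap\{X_{k+1}\in V\}$. The remaining density is at most $2a\le2\delta\kappa M\beta_{b\rho}$.

*Step 3: Extrapolation ($i\ge1$).* Here $s=\Delta_{k+1}$. Lemma 4.1 applied to $g$, together with (6), gives
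$$w\le C\delta M\beta_s+R,\qquad\|R\|_2^2\le Ca\delta\pi.$$
Let $V:=\{R>\delta\kappa M\beta_s\}$. On $V$ we have $R>a$ and $w\le CR\le CR^2/a$, so $\int_Vw\le C\delta\pi$. Outside $V$ we have $w\le C\delta\kappa M\beta_s$. Removing $G_i\cap\{X_{k+1}\in V\}$ proves (b). ∎

**Remark 4.1 (Role of the stepsize update).** The proof uses the fact that every accepted step has length $\Delta_k$ or $\Delta_{k+1}$. After an extrapolation, the next polling sphere passes through the previous iterate, so it can detect the lower values available near that point.

**Lemma 4.3 (Slow blocks are unlikely).** Let $\bar m\ge2$ and $\alpha:=1/(4\bar\imath+12)$. Take $N:=\lceil C_0\log\bar m\rceil$ and $\delta:=1/(C_0N)$, with $C_0$ a sufficiently large constant. Given $\mathcal A_k$, the probability that iterations $k,\dots,k+N-1$ satisfy all of the following is at most $\alpha$:

1. they are slow at level $f(X_k)$;
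2. at least $\alpha N$ of them are successful;
3. the sum of their values $J_l$ is at most $N/\alpha$.

**Proof.** Condition on $\mathcal A_k$, so that $X_k$, the level and $\rho:=\Delta_k$ are constants. The word $(H_k,\dots,H_{k+N-1})$ takes at most $(\bar\imath+2)^N$ values. It determines all stepsizes and nonzero step lengths in the block, and these lie in $[C^{-N}\rho,C^N\rho]$. To each prefix of a word, associate the event that the run follows that prefix through slow iterations.

*Step 1: An initial height.* Consider a prefix ending at its second success, with step lengths $s$ and $s'$. By (5), the law of the displacement on the associated event is dominated by $4\bar m^2\sigma_s*\sigma_{s'}$.

The angle $\omega$ between two independent uniform directions has density proportional to $\sin^{n-2}\omega$. The displacement $z$ satisfies $\|z\|^2=s^2+s'^2+2ss'\cos\omega$ and $\|z\|\ge s\sin\omega$. A change of variables shows that $\sigma_s*\sigma_{s'}$ has density
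$$\frac{C\sin^{n-3}\omega}{ss'\|z\|^{n-2}}\le\frac{C}{s^{n-1}s'\sin\omega}.$$
The set where $\sin\omega\le\zeta$ has $\sigma_s*\sigma_{s'}$-measure at most $C\zeta$. Remove it, with $\zeta:=\delta\bar m^{-2}(\bar\imath+2)^{-N}$. Over all such prefixes this removes probability at most $C\delta$. Each remaining event has height at most $C^N\bar m^5\delta^{-1}\rho^{-n}$.

*Step 2: Propagation.* Apply Lemma 4.2 successively to all extensions of these prefixes. Events associated with distinct prefixes of equal length are disjoint, so the total probability removed is at most $CN\delta$.

For a word satisfying conditions 2 and 3, the product of the factors $\kappa$ is at most $b^{nN/\alpha}$. Its final height is therefore at most $C^N\bar m^5\delta^{\alpha N-3}\rho^{-n}$. The last iterate lies in a ball of radius $C^N\rho$, and $\beta_s\le2$. Summing over words bounds the probability in the statement by
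$$CN\delta+C^N\bar m^5\delta^{\alpha N-3},$$
where $C$ does not depend on $C_0$. For large $C_0$ we have $\bar m^5\le e^N$ and $\alpha N\ge6$. The bound is then at most $C/C_0+(eC\delta^{\alpha/2})^N$, which is at most $\alpha$ once $C_0$ is large enough. ∎

**Theorem 4.1 (Expected stopping time).** Under Assumptions 3.1–3.3,
$$\mathbb ET\le C\min\Big\{\bar r^{-p},\ \frac{(\bar m\log^n\bar m)^{2/(n-1)}}{\varepsilon\bar r}\Big\}.$$
The expected number of points tested before $T$ is at most $(1+\bar m(\bar\imath+1))\,\mathbb ET$.

**Proof.** The last claim follows by counting the tests in one iteration. The bound $C\bar r^{-p}$ follows from Lemma 3.2(c).

For the other bound, let $T'$ and $S$ be as in Lemma 3.2, and split the iterations into consecutive blocks of length $N$. Call the block starting at $k$ *complete* if $k+N<T'$. At most one block starts before $T'$ without being complete. Each complete block falls into at least one of four classes.

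- It has fewer than $\alpha N$ successes. These blocks contain at most $\alpha T'$ successes in total.
- The sum of its values $J_l$ exceeds $N/\alpha$. By Lemma 3.2(a), the expected number of these blocks is at most $\alpha\mathbb ET'/N$.
- One of its iterations is not slow at level $f(X_k)$. All its iterates lie in $U$, so the block contributes more than $h$ to the sum in Lemma 3.1. The expected number of these blocks is at most $C/h$.
- It satisfies the three conditions of Lemma 4.3. Since $\{k<T'\}\in\mathcal A_k$, the expected number of these blocks is at most $\alpha(\mathbb ET'/N+1)$.

Hence $\mathbb ES\le3\alpha\mathbb ET'+CN/h$. Lemma 3.2(b) gives $4\alpha\mathbb ET'\le\mathbb ES+C\log(1/\bar r)$. Therefore
$$\mathbb ET'\le\frac{CN}h+C\log\frac1{\bar r}\le\frac{C\,N^{2n/(n-1)}\,\bar m^{2/(n-1)}}{\varepsilon\bar r}.$$
Monotone convergence completes the proof. ∎

## 5 A Matching Lower Bound

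Write $\lambda:=\log(1/\bar r)$, and assume $\bar m\ge\lambda^{4n}$. Throughout this section the oracle is exact and $\varepsilon$ is sufficiently small, so that $\lambda$ is large. Until Theorem 5.1 we also assume
$$r^{p-1}<\varepsilon\lambda^{-12},\tag{7}$$
which implies $\bar r=r$.

The objective has a row of narrow wells along an axis. The iterates jump from the side of one well to the side of another. The polling sphere is nearly tangent to the level sets there, so the bottoms of the wells are never reached.

The spacing of the wells must prevent the stepsize from growing. It is supplied by the following lemma, proved in the appendix.

**Lemma 5.1 (Spacing).** There are a periodic set $\{\dots<a_0<a_1<\dots\}\subset\mathbb R$ with $a_0=0$ and $a_1=1$, and a finite set of consecutive powers $\mathcal R=\{1,b,\dots,\bar s\}$, both depending only on $b$, such that:

- (a) the gaps $s_j:=a_{j+1}-a_j$ lie in $\mathcal R$, and $s_{j+1}\le bs_j$;
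- (b) if $\rho:=|a_i-a_j|\in\mathcal R$, then $\rho<\bar s$, the integer $i-j$ is odd, and $a_j+b(a_i-a_j)$ is not in the set.

**Parameters.** Let $\tau:=\lambda^{-2}$, and let $\ell$ be the least element of $\Delta_0b^{\mathbb Z}$ with $\ell\ge4r/\tau$. Define
$$\vartheta:=\frac{\theta\ell^{p-1}}{2\varepsilon},\qquad \phi:=\max\Big\{\Big(\frac{\lambda^2}{\bar m}\Big)^{1/(n-1)},\ \bar s\sqrt\vartheta\Big\},\qquad C_1:=300\bar s^2,\qquad\mu:=100C_1\phi^2.$$
By (7) and $\bar m\ge\lambda^{4n}$, we have $\phi\le\tau^2$. For a small constant $c_0$, put
$$N:=\lfloor c_0/(\varepsilon\ell\phi^2)\rfloor,\qquad Z:=\bar s(N+2).$$
Since $r\le\ell\le Cr\lambda^2$,
$$N\ge c\lambda^{-6}\mathcal K,\qquad\log N\le C\lambda.\tag{8}$$

We will take $f(x)=2\varepsilon\ell F(x/\ell)$ and work in the rescaled variable. The initial stepsize is then $b^{i_0}\ge\bar s$, with $i_0\le C\lambda$. A point $x'$ at distance $\rho$ from $x$ passes the test exactly when $F(x')\le F(x)-\vartheta\rho^p$. We call such a point *acceptable*. For $\rho\le\bar s$, a decrease of $\phi^2$ suffices. Given success, the first accepted poll point is uniform on the acceptable part of the polling sphere.

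**The wells.** Write $x=(y,z)\in\mathbb R^{n-1}\times\mathbb R$ and $z_j:=(1-10\phi^2)a_j$. Let $\chi:\mathbb R\to\mathbb R$ equal $(-1)^j4\bar s\phi$ on $z_j+[4\tau,6\tau]$, vanish outside the intervals $z_j+(3\tau,7\tau)$, and interpolate linearly in between. Define
$$G(z):=\min\Big\{10\tau,\ \min_j|z-z_j|\Big\},\qquad P(x):=\big(\|y-\chi(z)e_1\|-\phi\big)_+,$$
$$F_0(x):=G(z)+P(x)+\mu\big(|z-Z|-Z\big).$$
The function $F_0$ is coercive and $2$-Lipschitz. Its last term equals $-\mu z$ for $z\le Z$.

For $x=(y,z_j+t)$ with $|t|\le10\tau$, put
$$\Lambda(x):=\operatorname{dist}(t,[3\tau,4\tau])+P(x).$$
We say that $x$ is *in gate $j$* if $\Lambda(x)\le\tau$. In that case $2\tau\le t\le t+P(x)\le5\tau$. The alternating shift $\chi$ will keep $t$ close to $[3\tau,4\tau]$.

**Lemma 5.2 (One iteration from a gate).** Run one iteration on $F_0$, with stepsize $\rho\in\mathcal R$, from a point $x$ in gate $j$ with $z\le Z-\bar s$. Let $x'$ be the next iterate.

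- (a) If the iteration succeeds, no extrapolation is accepted, and $x'=(y',z_i+t')$ with $|a_i-a_j|=\rho$ and $t'\in[\tau,6\tau]$.
- (b) If $\rho=s_j$, the iteration fails with probability at most $e^{-c\lambda^2}$.
- (c) For $\omega:=c_1/\tau^2$, with $c_1$ a small constant,
$$\mathbb Ee^{\omega\Lambda(x')}\le e^{\omega\Lambda(x)}+e^{3\omega\tau/4}.$$

**Proof.**

*Step 1: Locating the acceptable points.* Consider a point $x'=(y',z')$ of the polling sphere, and write $P:=P(x)$ and $P':=P(x')$. If $x'$ is acceptable, then
$$G(z')+P'\le5\tau+\mu\bar s\le6\tau.$$
Thus $z'=z_i+t'$ for some $i$, with $|t'|\le6\tau$ and $\|y'\|\le7\tau$. It follows that $\big||a_i-a_j|-\rho\big|\le C\tau$. The differences $a_i-a_j$ form a fixed locally finite set, so $a_i-a_j=\pm\rho$. Call the move *forward* or *backward* according to this sign.

By Lemma 5.1(b), $b\rho\in\mathcal R$. The same argument at radius $b\rho$, with the last assertion of Lemma 5.1(b), shows that the extrapolated point is not acceptable.

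Fix an index $i$ with $a_i-a_j=\pm\rho$, and parametrize the corresponding patch of the sphere by $\|y'\|\le7\tau$. The area element lies between $1$ and $2$. With $d:=\|y'-y\|$,
$$t'-t=\pm\big(10\phi^2\rho-D\big),\qquad D:=\rho-\sqrt{\rho^2-d^2}\in\Big[\frac{d^2}{2\rho},\,d^2\Big].\tag{9}$$
Since $d\le10\bar s\phi+P+P'$, we obtain
$$|t'-t|\le C_1(\phi^2+P^2+P'^2)\le C\tau^2.\tag{10}$$
In particular $t'\in[\tau,6\tau]$, which proves (a). Moreover,
$$F_0(x')-F_0(x)=(t'-t)+(P'-P)\mp\mu|z'-z|,\qquad\tfrac12\le|z'-z|\le\bar s.\tag{11}$$

Put $u:=\phi^2+P^2$ and $\xi:=\Lambda(x')-\Lambda(x)$. For an acceptable point, (10) and (11) first give $P'\le2P+C\phi^2$, and then
$$|t'-t|\le9C_1u,\qquad P'\le P+Cu,\qquad\xi\le C_2u,\tag{12}$$
for a constant $C_2$. Let $y_*:=\chi(z_i+t)e_1$. Since $\chi$ is $1$-Lipschitz,
$$\big|P'-(\|y'-y_*\|-\phi)_+\big|\le|t'-t|.\tag{13}$$
Hence acceptable points satisfy $\|y'-y_*\|\le\phi+P+Cu$. Conversely, (9) shows that every point of the patch with $\|y'-y_*\|\le\phi+P$ satisfies $|t'-t|\le Cu$.

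*Step 2: The landing point.* Let $C_3$ be a large constant. Probabilities in this step are conditional on a move to the chosen patch.

Suppose first that $P\ge C_3\phi^2$, so that $u\le(1/C_3+\tau)P$. By (11) and (13), each point with $\|y'-y_*\|\le\phi+P/4$ has $P'\le P/2$, is acceptable, and has $\xi\le-P/4$. All acceptable points satisfy $\|y'-y_*\|\le\phi+2P$. The former points therefore have probability at least some $c_2>0$ depending only on $n$. Fix $C_3$ large enough that $P/4\ge2C_2u/c_2$.

Suppose next that $P<C_3\phi^2$, so that $u\le2\phi^2$. For a backward move, (11) and (12) give
$$\xi\le2|t'-t|-\mu/2\le-\phi^2.$$
For a forward move, each point with $\|y'-y_*\|\le\phi-C\phi^2$ has $P'=0$ by (13). It is acceptable by (10) and (11). Comparing radii, such a landing has probability at least $1-C\phi$.

For such a landing, assume in addition that $\Lambda(x)\ge\tau/2$. Then $t$ and $t'$ lie outside $[3\tau,4\tau]$, on the same side.

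- If they lie below, $\chi$ vanishes at both points. Thus $d\le3\phi$, and (9) gives $t'-t\ge\phi^2$.
- If they lie above, the two shifts have opposite signs because $i-j$ is odd. Thus $d\ge8\bar s\phi-3\phi\ge5\bar s\phi$, and (9) gives $t'-t\le-\phi^2$.

In both cases $\xi\le-\phi^2$.

*Step 3: Conclusion.* When $\rho=s_j$, the forward patch exists. By Step 2, its acceptable part covers a ball of radius $\phi/2$ in the variable $y'$. The failure probability is at most $\exp(-c\bar m\phi^{n-1})\le e^{-c\lambda^2}$, which proves (b).

If $\Lambda(x)<\tau/2$, then (12) gives $\Lambda(x')\le3\tau/4$. Otherwise, condition on a move to either patch. Step 2 and (12) provide a random variable $\tilde\xi\ge\xi$ with $|\tilde\xi|\le Cu$ and $\mathbb E\tilde\xi\le-cu$, namely $\tilde\xi:=\max\{\xi,-Cu\}$ for a large $C$. Since $u\le2\tau^2$, a small $c_1$ gives
$$\mathbb Ee^{\omega\xi}\le1-c\omega u+C\omega^2u^2\le1.$$
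An unsuccessful iteration leaves $\Lambda$ unchanged. This proves (c). ∎

It remains to bring the method into a gate from the prescribed initial stepsize.

**Lemma 5.3 (Entering the first gate).** There is a point $x_0$ with the following properties. Let
$$\Pi(x):=4\tau+\|x-x_0+\tau e_n\|,\qquad F:=\min\{F_0,\Pi\}.$$
Then $F=\Pi$ on $\mathbb B_{\tau/3}(x_0)$. With probability at least $c$, the method started at $x_0$ fails $i_0$ times and then moves to a point of gate $0$ with $\Lambda\le\tau/2$ and $F\le3.2\tau$, with new stepsize $b$.

**Proof.** Let $q:=(0,3\tau)$ and $x_0:=q-(\sqrt{1-v^2}\,e_1,v)$, with $v\in[1/2,3/4]$. On $\mathbb B_{\tau/3}(x_0)$ we have $F_0\ge1/2$, so $F=\Pi$ there and $F(x_0)=5\tau$.

With $w_j:=z_j-3\tau$, the distance from $x_0$ to $(0,z_j)$ is $L_j=(1+2vw_j+w_j^2)^{1/2}$. We choose $v$ so that
$$|L_j-b^i|>20\tau\qquad\text{for all }j\text{ and all }1\le i\le i_0.\tag{14}$$
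For $j=0$ this is automatic. For $j\ne0$, $L_j$ is monotone in $v$, with derivative at least $1/3$ in absolute value. For each $i$, only $O(1)$ indices $j$ can violate (14). The excluded values of $v$ thus have measure at most $Ci_0\tau\le C/\lambda$, so a choice exists.

An acceptable point $x'$ at distance $\rho\ge1$ from $x_0$ satisfies
$$G(z')+P(x')+\vartheta\rho^p\le5\tau+\mu\rho.\tag{15}$$
Let $\rho=b^i$ with $1\le i\le i_0$. If $\mu\rho\le\tau$, then $x'$ is within $13\tau$ of some $(0,z_j)$, contradicting (14). If $\mu\rho>\tau$, then $P(x')+\vartheta\rho^p\le6\mu\rho$, and there are two cases.

- If $\phi=\bar s\sqrt\vartheta$, this forces $\rho\le C$, contradicting $\rho>\tau/\mu$.
- Otherwise $\bar m\phi^{n-1}=\lambda^2$. Since $\|y'\|\le7\mu\rho$, the iteration succeeds with probability at most $C\bar m\mu^{n-1}\le C\lambda^2\phi\le C\lambda^{-2}$.

Hence the first $i_0$ iterations all fail with probability at least $1-C/\lambda$.

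At $\rho=1$, (15) gives $\|y'\|\le7\tau$. The sphere crosses the axis at an angle bounded away from zero, so the acceptable set has measure at most $C\tau^{n-1}$. It contains all points of the sphere within $\tau/10$ of $q$. These have measure at least $c\tau^{n-1}$ and satisfy $\Lambda\le\tau/2$ and $F\le3.2\tau$. Since $\bar m\tau^{n-1}\ge\lambda^2$, one of them is selected with probability at least $c$. No point at distance $b$ is acceptable, so no extrapolation is accepted. ∎

**Theorem 5.1 (Lower bound).** There is a constant $\varepsilon_0>0$ such that the following holds whenever $\varepsilon\le\varepsilon_0$, $r\le1/2$ and $\bar m\ge\lambda^{4n}$, where $\lambda=\log(1/\bar r)$. There are a coercive function $f$ and a point $X_0$ satisfying Assumption 3.1 for which DSE with exact values, with probability at least $c$, performs at least $c\lambda^{-C}\mathcal K$ unsuccessful iterations before $T$. In particular,
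$$\mathbb ET\ge c\lambda^{-C}\mathcal K,$$
and the expected number of tested points is at least $c\lambda^{-C}\bar m\mathcal K$.

**Proof.** An unsuccessful iteration tests $\bar m$ trial points. Also, if $\Delta_k\le\Delta_0$, at least half of the first $k$ iterations were unsuccessful. It therefore suffices to keep the iterates in $U$, with stepsizes at most $\Delta_0$, for $c\lambda^{-C}\mathcal K$ iterations.

*Case 1: (7) fails.* Then $\mathcal K\le\lambda^C\varepsilon^{-p/(p-1)}$. Take $f(x)=2\varepsilon\|x\|$ and $\|X_0\|=1/(2\varepsilon)$. All points with $\|x\|\ge1$ lie in $U$. Accepted steps have length at most $(2\varepsilon/\theta)^{1/(p-1)}$. Hence $\Delta_k\le\Delta_0$ for all $k$, and $T\ge c\varepsilon^{-p/(p-1)}$.

*Case 2: (7) holds.* Take $f(x)=2\varepsilon\ell F(x/\ell)$ and $X_0=\ell x_0$. This function is coercive and $4\varepsilon$-Lipschitz. Its initial gap is at most $2\varepsilon\ell(5\tau+\mu Z)$, which is at most $1$ for small $c_0$.

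Condition on the event in Lemma 5.3. From then on, the iterates satisfy $F\le3.2\tau<\min\Pi$, so the runs on $F$ and $F_0$ coincide. Consider the invariant that the iterate is in some gate $j$ and the stepsize lies in $\mathcal R\cap[s_j,\bar s]$. It holds on entry. While it holds, the first $N$ iterates satisfy $z\le Z-\bar s$, so Lemma 5.2 applies.

A move of length $\rho$ to index $i$ produces the stepsize $b\rho\le\bar s$. For a forward move, $b\rho\ge bs_{i-1}\ge s_i$. For a backward move, $\rho\ge s_i$. The invariant can thus be lost only through a failure at stepsize $s_j$ or a landing with $\Lambda>\tau$.

Stop the process at the first loss. By Lemma 5.2(b), the first possibility occurs within $N$ iterations with probability at most $Ne^{-c\lambda^2}$. For the second, we use an exponential drift argument as in [10]. By Lemma 5.2(c), the stopped value of $e^{\omega\Lambda}$ has expectation at most $(N+1)e^{3\omega\tau/4}$. Markov's inequality bounds the probability by
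$$(N+1)e^{-\omega\tau/4}\le(N+1)e^{-c\lambda^2}.$$
By (8), the invariant persists through iteration $N$ with conditional probability at least $1/2$.

Finally, consider the ball of radius $\tau/3$ about an iterate in a gate. There $F_0<4\tau$, so $F=F_0$, and almost everywhere
$$\partial_zF\ge1-C\phi/\tau-\mu\ge3/4.$$
The bound $\partial_zF\ge3/4$ also holds on $\mathbb B_{\tau/3}(x_0)$, where $F=\Pi$. Since $r/\ell\le\tau/4$, every element of $\partial_rf(X_k)$ has last coordinate at least $3\varepsilon/2$. Thus $T>N$, and (8) concludes the proof. ∎

**Corollary 5.1 (Worst-case rate).** Fix $a>0$, and let $r=\varepsilon^a$ and $\bar m=\lceil M\varepsilon^{1-n}\rceil$ for a fixed $M\ge m_n$. As $\varepsilon\downarrow0$, the supremum of $\mathbb ET$ over instances satisfying Assumptions 3.1 and 3.2 is, up to constants and powers of $\log(1/\varepsilon)$,
$$\begin{cases}\varepsilon^{-p/(p-1)},&a\le\frac1{p-1},\\[1mm] r^{-p},&\frac1{p-1}\le a\le\frac3{p-1},\\[1mm] r^{-1}\varepsilon^{-3},&a\ge\frac3{p-1}.\end{cases}$$
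In the same sense, the worst-case expected number of tested points is $\varepsilon^{1-n}$ times this quantity.

**Proof.** Both $\lambda$ and $\log\bar m$ are of order $\log(1/\varepsilon)$, so Theorems 4.1 and 5.1 apply for small $\varepsilon$. Substitute $\bar m^{2/(n-1)}\asymp\varepsilon^{-2}$ in (2). ∎

**Remark 5.1 (More directions can mean more iterations).** Let $a>3/(p-1)$. Raising $\bar m$ from order $\varepsilon^{1-n}$ to order $(\varepsilon r^{1-p})^{(n-1)/2}$ raises the worst-case iteration count from $r^{-1}\varepsilon^{-3}$ to $r^{-p}$, up to logarithms. A larger poll can reliably follow a narrower passage, and a narrower passage needs less descent per step.

## 6 Conclusions and Future Directions

For the polling budget of [14] and radii polynomial in $\varepsilon$, the bounds of that paper are sharp up to logarithms exactly when $r\ge\varepsilon^{3/(p-1)}$. This includes the common choice $r=\varepsilon$. For smaller radii, the iteration bound improves to $r^{-1}\varepsilon^{-3}$, up to logarithms, and no further.

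Our results do not identify the logarithmic factors, and they do not give the exact rate when $r\downarrow0$ with $\bar m$ fixed. They also do not determine the cost of polling budgets below Assumption 3.3. Finally, Lemma 4.2 relies on the particular stepsize update after an extrapolation, and other updates may have different worst-case exponents.

## Appendix A: Proofs of the Auxiliary Results

**Proof of Lemma 3.1.** Use the merit function $\Phi_k:=f(X_k)-\inf f+\eta\Delta_k^p$ of [14]. We claim that
$$\Phi_k-\Phi_{k+1}\ge\eta(1-\gamma^p)\Delta_k^p-E_k.$$
This is immediate for $H_k=-1$. It follows from $\theta\ge\eta(\gamma^{-p}-\gamma^p)$ for $H_k=0$, and from $\theta\ge\eta$ for $H_k\ge1$.

Taking expectations and summing gives $\sum_k\mathbb E\Delta_k^p\le C$, and hence $\sum_k\mathbb EE_k\le C$. Since $f(X_{k+1})-f(X_k)\le E_k$, we also have $\sum_k|f(X_{k+1})-f(X_k)|\le1+2\sum_kE_k$. ∎

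**Proof of Lemma 3.2.** Suppose that $k<T'$ and $\Delta_k\le\bar\Delta$, and let $v$ be the vector in (3) for $X_k$. With conditional probability at least $1-e^{-2}$, some direction lies within $\varepsilon/2$ of $v$. It gives a true decrease of at least $\varepsilon\Delta_k/2$. By Markov's inequality, $E_k\le\varepsilon\Delta_k/4$ with conditional probability at least $9/10$. Since $\theta\Delta_k^p\le\varepsilon\Delta_k/4$, the iteration succeeds with conditional probability at least $3/4$.

Thus $J_{k+1}\le J_k+1$ always, and $J_{k+1}\le J_k-1$ with conditional probability at least $3/4$ when $k<T'$ and $J_k\ge1$. Also $J_0=0$.

(a) On $\{k<T'\}$ we have $\mathbb E[J_{k+1}^2-J_k^2\mid\mathcal A_k]\le1-J_k$. Summing over $k<T'$ gives the claim.

(b) The expected number of failures with $\Delta_k<\bar\Delta$ is at most $\mathbb ES/3$. The nonnegative integer $\max\{0,1+\lfloor\log_b(\Delta_k/\bar\Delta)\rfloor\}$ drops by one at each of the other failures and rises by at most $\bar\imath+1$ at each success. Its initial value is at most $C\log(1/\bar r)$. Adding the successes and both kinds of failures gives the claim.

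(c) Before $T'$, the drift of $J_k$ is at most $-1/2$ when $J_k\ge1$ and at most $1$ otherwise. Hence
$$\mathbb ET'\le3\,\mathbb E\,\#\{k<T':\Delta_k\ge\bar\Delta\}\le C\bar\Delta^{-p}$$
by Lemma 3.1. ∎

**Proof of Lemma 5.1.** If $b$ is not an integer, take the set $\mathbb Z$ and $\bar s=b$.

If $b\ge3$ is an integer, repeat the gaps $(1,b,b)$ and take $\bar s=b^2$. In a run of gaps with sum $b^2$, the number of unit gaps would be a multiple of $b$. With none, the sum is at most $2b<b^2$. With at least $b$, it is at least $b+2b(b-1)>b^2$. So the distance $b^2$ does not occur. The distances $1$ and $b$ occur only between neighbours, and the distance $b-1$ does not occur. This proves (b).

If $b=2$, take $\{0,1,3,7,15,19\}+27\mathbb Z$, whose gaps are $(1,2,4,8,4,8)$, and $\bar s=32$. Up to translation by $27$, the pairs at each distance in $\mathcal R$ are as follows.

| Distance | 1 | 2 | 4 | 8 | 16 | 32 |
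|---|---|---|---|---|---|---|
| Pairs | (0,1) | (1,3) | (3,7), (15,19) | (7,15), (19,27) | (3,19) | none |

Each pair spans one or three gaps, and no two pairs of equal length share an endpoint. This proves (b). Property (a) holds by inspection in all three cases. ∎
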